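# The Sweep-and-Split Subgoal-Ordering Algorithm: Minimal Orderings with a Smaller Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to find all solutions of a conjunctive goal depends on the order of its subgoals. The divide-and-conquer algorithm of Ledeniov and Markovitch finds a cheapest ordering of $n$ subgoals with a small number $v$ of shared variables in time $O(n^{v+1}\log n)$, provided that each subgoal binds all its variables. We work in the same cost model, with the same proviso and with positive costs and numbers of solutions. For every fixed $v\ge1$, we find a cheapest ordering with $O(\min\{n^v\log n,\ n^{6v/7+7}\})$ arithmetic operations. We also show that the problem is W[1]-hard in $v$. In contrast, for fixed $v$ and $\varepsilon$, a $(1+\varepsilon)$-approximate ordering takes only $O(n\log n)$ operations when the costs and numbers of solutions span a polynomial range.

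## 1. Introduction

A logic program leaves open the order in which the subgoals of a rule are proved, and different orders can have very different costs. Given the average cost and number of solutions of each subgoal, one would like to compute a cheapest order automatically.

Sorting solves this problem when the subgoals share no variables (Natarajan, 1987). For general sets, Smith and Genesereth (1985) search among permutations. The divide-and-conquer (DAC) algorithm of Ledeniov and Markovitch (1998) generalizes both methods. If each of the $n$ subgoals binds all its variables, and the number $v$ of shared variables is small, it returns a minimal ordering in time $O(n^{v+1}\log n)$. A variant runs in time $O(n^22^n)$ for every $v$. We know of no later improvement of these bounds.

The factor $n^v$ comes from trying every sequence of *binders*, the subgoals that are first to bind a shared variable. In this paper we show that this enumeration can be avoided. Under the assumptions of the DAC analysis, which we list in Section 2.1, our main theorem finds a minimal ordering in time

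$$O_v\big(n^{6v/7+7}\big).$$

Time is counted in arithmetic operations, and $O_v$ hides a factor depending only on $v$. The pattern in which variables are shared is unrestricted.

On the way we obtain two simpler bounds. The first, $O_v(n^v\log n)$, gains a factor of $n$ for every fixed $v\ge1$. The second is $O(1.98^n)$ for $v\le n/6$, and $2^{o(n)}$ for $v=o(n)$. We then ask whether the exponent has to depend on $v$. The exact problem turns out to be W[1]-hard, whereas approximation takes near-linear time if $v$ and the accuracy are fixed and the input values span a polynomial range.

Section 2 fixes the model and reviews earlier work. Section 3 orders a set whose binders are known. Section 4 develops the main algorithm. Section 5 treats hardness and approximation, and Section 6 discusses the results. Two longer proofs are placed in appendices.

## 2. Background: The Subgoal Ordering Problem

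We first state the cost model and then identify the earlier ideas on which we build.

### 2.1 Conventions and Assumptions

We are given $n$ subgoals. A variable is *shared* if it occurs in at least two of them. Let $V$ be the set of shared variables, $v=|V|\ge1$, and let $\mathrm{var}(A)$ be the set of shared variables of the subgoal $A$.

The *control values* of a subgoal or a sequence are its average cost $c$ and its average number of solutions $s$. The empty sequence has $c=0$ and $s=1$. For a concatenation,

$$c(Q\|R)=c(Q)+s(Q)c(R),\qquad s(Q\|R)=s(Q)s(R),\tag{1}$$

where $R$ is evaluated under the bindings left by $Q$. An ordering of all the subgoals is *minimal* if its cost is least.

All results of the paper use the following assumptions.

- **(A1)** Each subgoal binds all its variables.
- **(A2)** The control values of $A$ are positive numbers $c(A,X)$ and $s(A,X)$, determined by the set $X\subseteq V$ of variables bound before $A$. For all $X\supseteq\mathrm{var}(A)$ they have the same *bound values* $c_A,s_A$.
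- **(A3)** The number of solutions of a sequence does not depend on its order.

Ledeniov and Markovitch assume (A1) for their bound $O(n^{v+1}\log n)$, and (A3) follows from their Theorem 1. They require positive costs, and their averages are undefined after a subgoal with no solutions.

The rest of (A2) expresses their principle that independent subgoals do not influence each other's control values. Indeed, a subgoal whose shared variables are bound is independent of all others. Two binding sets that bind the same variables can each be enlarged to their union by adding such subgoals.

We charge one unit of time for an arithmetic operation, a comparison, or the retrieval of a control value.

For a nonempty sequence let $cn(Q)=(s(Q)-1)/c(Q)$. We use two rules, which correspond to Lemmas 1 and 2 of Ledeniov and Markovitch.

- **Replacement.** Replacing a contiguous part of an ordering by a cheaper permutation of that part lowers the total cost. A permutation of equal cost leaves it unchanged.
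- **Exchange.** Suppose that transposing $Q$ and $R$ does not change their control values. Then $c(Q\|R)-c(R\|Q)=c(Q)c(R)(cn(Q)-cn(R))$. Hence the sequence with the smaller $cn$ can be put first at no loss.

### 2.2 Related Work

Sequencing under tree precedence constraints is classically solved by merging blocks according to a ratio such as $cn$ (Horn, 1972; Simon & Kadane, 1975). Ibaraki and Kameda (1984) applied this method to joins, and the DAC algorithm uses it for every choice of binders. Our Algorithm 1 is a version of it. We include a proof because we need the intermediate states of this particular version.

Meeting in the middle goes back to Horowitz and Sahni (1974). Dhar et al. (2026) combine it with linear programming queries to schedule jobs on two or three machines. We use a combination of the same kind, with the ray-shooting structure of Agarwal and Matoušek (1993). The difficulty in our setting is to find two large groups of binders whose interaction is described by a constant number of quantities.

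## 3. Ordering with Fixed Binders

Once the binders are chosen, every subgoal has known control values. This section solves the resulting problem and evaluates a choice of binders in logarithmic time.

### 3.1 Chains, Levels and Binders

Number the subgoals $1,\dots,n$ so that the values $r_t=(s_t-1)/c_t$ are nondecreasing. We identify each subgoal with its number and put $r_{n+1}=\infty$. We also place a dummy subgoal $0$, with no variables and $c=s=1$, in front of every ordering. This adds 1 to every total cost.

**Definition:** A *chain* is a sequence $\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_k=V$. The *level* of $A$ is the least $i$ with $\mathrm{var}(A)\subseteq X_i$. For a set $I$ of levels, $L_I$ is the set of subgoals whose levels lie in $I$. A *binder vector* is a tuple $x=(x_0,\dots,x_k)$ with $x_0=0$ and

$$x_i\in B_i=\{A:\ X_{i-1}\cup\mathrm{var}(A)=X_i\}\qquad(1\le i\le k).$$

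The other subgoals are *tests*. An ordering is *feasible* for $x$ if the binders appear in the order $x_0,\dots,x_k$ and every test follows the binder of its level.

We have $k\le v$, and there are at most $v^v$ chains. Every ordering is feasible for some chain and binder vector: take as binders the subgoals that bind a new shared variable. In a feasible ordering, $x_i$ is executed with exactly $X_{i-1}$ bound, and every test has its bound values.

More generally, a *levelled instance* consists of binders $x_0,\dots,x_k$ with arbitrary fixed positive control values, together with some of the subgoals as tests. Each test has its bound values and is assigned a level. Feasibility is defined as above. An ordering of a subset is feasible if it respects these constraints among its own members.

### 3.2 The Sweep Algorithm

The algorithm maintains a list of sequences, called *pieces*.

---
**Algorithm 1: Sweep**

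1. Start with the pieces $\langle x_0\rangle,\dots,\langle x_k\rangle$.
2. For $t=1,\dots,n+1$, perform *step $t$*:
   - For $i=k,\dots,1$: if a piece $Q$ begins with $x_i$ and $cn(Q)\le r_t$, join $Q$ to the end of the preceding piece.
   - If $t$ is a test of the instance, append it to the piece containing the binder of its level.
3. Return the remaining piece.

---

**Lemma 1** *Algorithm 1 returns a cheapest feasible ordering of a levelled instance. Every piece it forms is a cheapest feasible ordering of its own members.*

**Proof:** We show that at every moment some cheapest feasible ordering contains each current piece contiguously. This holds initially. Call a test *loose* if it belongs to no piece. During step $t$, all loose tests have $cn\ge r_t$.

Suppose that $Q$ is joined to the preceding piece. Only loose tests separate the two in our cheapest ordering. Moving $Q$ to the left over these tests preserves feasibility and, by exchange, does not raise the cost.

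After the joins of step $t$, every piece except the first has $cn>r_t$, because a piece is not changed by joins further to its left unless it takes part in them. Test $t$ follows the piece containing its binder, and is separated from it only by loose tests and later pieces. It can therefore be moved to the end of that piece at no loss.

This proves the first claim. Every piece is contiguous in the output, so the second claim follows by replacement. □

### 3.3 Trying All Binder Vectors

Most steps of the sweep merely append a test. Such steps can be processed in bulk.

**Lemma 2** *Fix a chain. After $O_v(n)$ preprocessing, the cost of the output of Algorithm 1 can be computed in time $O_v(\log n)$ for any binder vector.*

**Proof:** For every interval $I$ of levels, store the control values of all prefixes of the sorted list $L_I$, using bound values. By Equation 1, the values of any contiguous part of this list are then available in constant time.

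Suppose that steps $1,\dots,t$ are complete. Let $t'$ be the least binder greater than $t$, or $n+1$ if there is none. As long as no join occurs, each piece grows by a contiguous part of one of the lists. So its values at the start of any step $j\in(t,t']$ can be computed in constant time.

The condition for joining $Q$ at step $j$ is $s(Q)-1-r_jc(Q)\le0$. Appending test $j$ changes the left side by $s(Q)(s_j-1-r_jc_j)=0$, and passing to $r_{j+1}$ cannot increase it. Binary search thus finds the first step in $(t,t']$ with a join.

We jump to that step, or to $t'$ if there is none, and perform it explicitly. There are $k$ joins and $k$ nondummy binders, so at most $2k+1$ steps are performed explicitly. □

Evaluating all $O_v(n^v)$ binder vectors and running the full sweep on the best one gives our first bound.

**Theorem 1** *Under (A1)–(A3), a minimal ordering can be found in time $O_v(n^v\log n)$.*

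## 4. The Sweep-and-Split Algorithm

The choice of $x_i$ affects an ordering in two places: where $x_i$ acts as a binder, and where it is missing from the sorted list of tests. Between these two places the choice has to be remembered. If few choices are remembered at once, dynamic programming is fast. If many are, we shall find two large groups of choices that can be enumerated separately.

### 4.1 Sweep Trees

**Definition:** Fix a chain and a binder vector $x$. A *frame* is a pair $F=(I,t)$, where $I$ is an interval of levels and $0\le t\le n$. A level $i\in I$ is *open* in $F$ if $x_i>t$. The *segment* of $F$ is

$$\mathrm{Seg}(F)=\{A\in L_I:A\le t\}\cup\{x_i:\ i\text{ is open in }F\}.$$

We write $(I,t)\sqsubseteq(I',t')$ if $I\subseteq I'$ and $t\le t'$.

Every piece is an ordering of $\mathrm{Seg}(I,t)$, where $I$ consists of the levels of its binders and $t\le n$ is the number of subgoals already processed.

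The frames of the pieces form the *sweep tree* of $x$. Its leaves are the frames $(\{i\},0)$, and its root is $([0,k],n)$. An internal frame $(I,t)$ has either the single child $(I,t-1)$, or two children with the same $t$ whose pieces were joined. The *width* of $x$ is the largest number of open levels in a frame of this tree.

### 4.2 Ordering by Dynamic Programming

For $I=[a,b]$, the set $L_I$ consists of the subgoals with $\mathrm{var}(A)\subseteq X_b$ and $\mathrm{var}(A)\not\subseteq X_{a-1}$. To cover $a=0$, put $X_{-1}=\bot$, a symbol in which no set is contained. Since $L_I$ depends on only two members of the chain, one table can serve all chains.

A *key* is a tuple $(X,Y,t,D)$. Here $X$ is $\bot$ or a union of sets $\mathrm{var}(A)$, and $D$ records the open binders. A sequence stored under this key is an ordering of

$$\{A\le t:\ \mathrm{var}(A)\subseteq Y,\ \mathrm{var}(A)\not\subseteq X\}\cup D.\tag{2}$$

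It starts with $X$ bound (with nothing bound if $X=\bot$) and ends with $Y$ bound.

---
**Algorithm 2: Narrow($w$)**

For every key with $|D|\le w$, keep the cheapest sequence produced by the following rules.

- *Start.* Offer $\langle0\rangle$ to $(\bot,\emptyset,0,\emptyset)$. For $X\ne\bot$ and $\mathrm{var}(A)\not\subseteq X$, offer $\langle A\rangle$ to $(X,X\cup\mathrm{var}(A),0,\{A\})$.
- *Advance.* Take the entry at $(X,Y,t-1,D)$. Append $t$ if $t\notin D$, $\mathrm{var}(t)\subseteq Y$ and $\mathrm{var}(t)\not\subseteq X$. In either case, offer the result to $(X,Y,t,D\setminus\{t\})$.
- *Join.* Offer the concatenation of the entries at $(X,Y,t,D)$ and $(Y,Y',t,D')$ to $(X,Y',t,D\cup D')$.

Return the entry at $(\bot,V,n,\emptyset)$, if there is one.

---

**Lemma 3** *For $1\le w\le v$, Algorithm 2 runs in time $4^vv^{O(1)}\,n\sum_{j\le w}\binom nj$, up to a constant factor. If some minimal ordering has a binder vector of width at most $w$, it returns a minimal ordering.*

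**Proof:** Store each entry by its control values and back pointers. Process the keys by increasing $t$, and then by increasing $|Y|-|X|$, where $|\bot|=-1$. A join is determined by $X,Y,Y',t$ and $D\cup D'$, because $Y$ decides which members belong to $D$. There are $O(4^v)$ triples $X,Y,Y'$. This gives the time bound.

Each rule preserves description (2). By (A3), all sequences offered to one key have the same number of solutions. Thus using a cheaper entry in a rule never gives a more expensive result.

Now take the sweep tree of the given binder vector. Associate with its frame $([a,b],t)$ the key $(X_{a-1},X_b,t,D)$, where $D$ is the set of open binders. The three rules reproduce the three ways in which a frame arises. By induction on the tree, the entry at this key costs no more than the piece of the frame. At the root, that piece is minimal by Lemma 1. □

No width exceeds $v$, so the choice $w=v$ is always safe. Since $\sum_{j\le n/6}\binom nj\le2^{0.651n}$, we obtain the following.

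**Corollary 1** *Under (A1)–(A3), a minimal ordering can be found in time $O(1.98^n)$ if $v\le n/6$, and in time $2^{o(n)}$ if $v=o(n)$.*

### 4.3 Splitting a Wide Tree

**Definition:** Let $F_1\sqsubseteq F_2\sqsubseteq F_3\sqsubseteq F_4=([0,k],n)$, with $F_j=(I_j,t_j)$. *Layer* 1 is $\mathrm{Seg}(F_1)$, and layer $j>1$ is $\mathrm{Seg}(F_j)\setminus\mathrm{Seg}(F_{j-1})$.

The *entry* of a level $i\ge1$ is the least $j$ with $i\in I_j$. Its *exit* is the least $j$ with $i\in I_j$ and $x_i\le t_j$. The level is *odd* if its entry and exit are both odd, *even* if both are even, and *mixed* otherwise. Let $m_1,m_2,m_0$ be the numbers of odd, even and mixed levels, and put

$$\mu=\min\{m_1,\ m_2,\ (m_1+m_2)/3\}.$$

The quantity $\mu$ will be our saving in the exponent. The first reason is that odd and even binders never affect the same layer.

**Lemma 4** *Fix the chain, the frames and all exits. Layers 1 and 3, including the roles of their members as binders or tests, do not depend on the binders of even levels. Layers 2 and 4 do not depend on the binders of odd levels.*

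**Proof:** Consider the members of level $i$ in layer $j$. If $j$ precedes the entry, there are none. If $j$ is the entry, they are $x_i$ and the tests numbered at most $t_j$. If $j$ is later, they are the subgoals of level $i$ in $(t_{j-1},t_j]$ other than $x_i$, and $x_i$ lies in this range only if $j$ is the exit. Thus $x_i$ affects only the layers of its entry and its exit. □

The next lemma shows that large width forces a large saving.

**Lemma 5** *A sweep tree of width $u\ge2$ has frames $F_1\sqsubseteq F_2\sqsubseteq F_3$, on one path to the root, for which $\mu\ge u/6-1/2$.*

**Proof:** Let $E=(I_E,t_E)$ be a frame with a set $O$ of $u$ open levels. Descend from $E$, always choosing a child that contains the most levels of $O$. Let $F_1$ be the first frame containing at most $2u/3$ of them. It exists because a leaf contains at most one. Its parent contains more than $2u/3$, so $F_1$ contains $p$ levels of $O$ with

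$$u/3<p\le2u/3.$$

Call these levels *inner*, and call the other $u-p$ levels of $O$ *outer*.

The binders of $O$ are distinct numbers in $(t_E,n]$. Choose $\tau\in[t_E,n]$ such that exactly $\lfloor p/2\rfloor$ inner binders are at most $\tau$. Let $M$ be a frame with second component $\tau$ on the path from $E$ to the root.

- If at least half of the outer binders exceed $\tau$, put $F_2=E$ and $F_3=M$. These outer levels have entry 2 and exit 4. The inner levels with $x_i\le\tau$ have entry 1 and exit 3.
- Otherwise, put $F_2=M$ and let $F_3$ be the root. The outer levels with $x_i\le\tau$ have entry 2 and exit 2. The inner levels with $x_i>\tau$ have entry 1 and exit 3.

In both cases $m_1\ge(p-1)/2$ and $m_2\ge(u-p)/2$. Hence $m_1\ge u/6-1/2$, $m_2\ge u/6$, and $(m_1+m_2)/3\ge(u-1)/6$. □

### 4.4 Candidate Wrappers

Although a layer is determined by some of the binders, its best arrangement depends on the control values of the segment inside it. Those values depend on the other binders. We need a short list of arrangements that covers all possible values.

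**Definition:** Let $j>1$. The *contracted instance* of layer $j$ is the levelled instance obtained from $\mathrm{Seg}(F_j)$ as follows. Replace $\mathrm{Seg}(F_{j-1})$ by a single binder $Z$, and merge the levels of $I_{j-1}$ into the level of $Z$. A *wrapper* of the layer is a pair $(P,R)$ such that $P\|Z\|R$ is a feasible ordering of this instance.

Substituting a feasible ordering of $\mathrm{Seg}(F_{j-1})$ for $Z$ gives a feasible ordering of $\mathrm{Seg}(F_j)$. Every feasible ordering of $\mathrm{Seg}(F_j)$ in which the smaller segment is contiguous arises in this way.

**Lemma 6** *Given a layer, one can compute in time $O_v(n^3\log n)$ a list of $O_v(n^2)$ wrappers that contains a cheapest wrapper for every pair of positive control values of $Z$.*

The proof is given in Appendix A. The important point is that the exponents do not depend on the number of levels.

### 4.5 Meeting in the Middle

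Let $Z$ be an ordering of layer 1, and let $(P_j,R_j)$ be a wrapper of layer $j$. By Equation 1, the cost of $P_3\|P_2\|Z\|R_2\|R_3$ is

$$\begin{aligned}&c(P_3)+s(P_3)\cdot[c(P_2)]+s(P_3)c(Z)\cdot[s(P_2)]\\&\quad+s(P_3)s(Z)\cdot[s(P_2)c(R_2)]+s(P_3)s(Z)c(R_3)\cdot[s(P_2)s(R_2)].\end{aligned}\tag{3}$$

The four bracketed numbers depend only on $(P_2,R_2)$, and everything else depends only on $(Z,P_3,R_3)$. So the former defines a point of $\mathbb R^4$, and the latter defines an affine function to be evaluated there.

We use the following result of Agarwal and Matoušek (1993). Fix $d$ and $\eta>0$, and let $N\le m\le N^{\lfloor d/2\rfloor}$. An intersection of $N$ half-spaces in $\mathbb R^d$ can be preprocessed in time $O(m^{1+\eta})$, so that the first bounding hyperplane met by a ray from an interior point is found in time $O(Nm^{-1/\lfloor d/2\rfloor}\log^{O(1)}N)$.

Apply it with $d=5$ to the region below the graphs of $N$ of our affine functions. They are positive at each query point $q$, so the upward ray from $(q,0)$ identifies the least function at $q$. For $N'$ queries, take the value of $m\in[N,N^2]$ nearest to $(NN')^{2/3}$. The total time is

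$$O\Big(\big(N+N'+(NN')^{2/3}\big)^{1+\eta}\Big).\tag{4}$$

In the algorithm below, only binders consistent with the prescribed exits are tried. This restricts each $x_i$ separately.

---
**Algorithm 3: Wide**

For every chain, all frames $F_1\sqsubseteq F_2\sqsubseteq F_3$, every assignment of exits with $\mu\ge v/7-1/2$, and every choice of the mixed binders:

1. For every choice of the odd binders, order layer 1 by Algorithm 1, obtaining $Z$. List the wrappers $(P_3,R_3)$ by Lemma 6. Put all triples $(Z,P_3,R_3)$ in the *odd list*.
2. For every choice of the even binders, list the wrappers $(P_2,R_2)$ by Lemma 6. Put them in the *even list*.
3. For every member of the even list, find a member of the odd list that minimizes (3).
4. For every choice of the even binders, take the cheapest sequence found for it in item 3. Use it as the binder $Z$ in the contracted instance of layer 4, and run Algorithm 1.

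Return the cheapest complete ordering obtained, if there is one.

---

By Lemma 4, the two lists can be built separately, and every complete ordering obtained is feasible for the combined choice of binders.

**Lemma 7** *If some minimal ordering has a binder vector of width $u>6v/7$ with $u\ge2$, then Algorithm 3 returns a minimal ordering.*

**Proof:** Let $x$ be this vector. Its sweep output is minimal, and contains the pieces of the frames $F_1,F_2,F_3$ of Lemma 5 as nested contiguous parts. These frames have $\mu\ge v/7-1/2$. Hence the algorithm tries them, together with the exits and the mixed binders of $x$.

The odd binders of $x$ yield a cheapest feasible ordering $Z$ of layer 1. The even binders of $x$ yield a wrapper $(P_2,R_2)$ that is cheapest for $Z$. The odd binders also yield a wrapper $(P_3,R_3)$ that is cheapest for $P_2\|Z\|R_2$. By replacement, the combined sequence costs no more than the piece of $F_3$.

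For the even binders of $x$, item 4 therefore selects a sequence $Y$ that costs no more than this piece. The sequence $Y$ may use different odd binders. However, an odd level has exit at most 3 and is not open in $F_3$. Thus $Y$ is a permutation of the piece of $F_3$, and layer 4 is unchanged.

Replacing the piece by $Y$ in the sweep output gives a minimal ordering. The final sweep finds an ordering that is at least as cheap. □

### 4.6 Complexity Analysis

The *sweep-and-split algorithm* runs Algorithm 2 with $w=\max\{1,\lfloor6v/7\rfloor\}$, runs Algorithm 3, and returns the cheaper result.

**Theorem 2** *Under (A1)–(A3), the sweep-and-split algorithm finds a minimal ordering in time $O_v(n^{6v/7+7})$.*

**Proof:** Consider the binder vector of a minimal ordering. Lemma 3 applies if its width is at most $w$, and Lemma 7 applies otherwise. This proves correctness.

Algorithm 2 takes time $O_v(n^{w+1})$. The outer loop of Algorithm 3 has $O_v(n^{m_0+3})$ iterations. In each of them, items 1, 2 and 4 take time

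$$O_v\big((n^{m_1}+n^{m_2})\,n^3\log n\big).$$

The two lists have $O_v(n^{m_1+2})$ and $O_v(n^{m_2+2})$ members. Use (4) for item 3, with $\eta$ sufficiently small in terms of $v$. One iteration then takes time $O_v(n^{e+7/2})$, where

$$e=\max\{m_1,\ m_2,\ \tfrac23(m_1+m_2)\}=m_1+m_2-\mu.$$

Since $m_0+m_1+m_2=k\le v$, the total exponent is at most $v-\mu+13/2\le6v/7+7$. □

## 5. The Dependence of the Exponent on the Number of Variables

One may ask whether the exponent can be made independent of $v$. For exact ordering there is an obstacle, and it appears already with the simplest dependence structure.

In the *$k$-SUM problem* we are given sets $T_1,\dots,T_k\subseteq\{1,\dots,U\}$, each with between 2 and $N$ members, and a positive integer $T\le kU$. We must decide whether $T\in T_1+\dots+T_k$. This problem is W[1]-hard in $k$ (Downey & Fellows, 1995; Abboud, Lewi, & Williams, 2014).

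**Theorem 3** *With $O_k(N\log N)$ arithmetic operations, $k$-SUM reduces to finding a minimal ordering of at most $3kN$ subgoals with $3k$ shared variables. The subgoals satisfy (A1)–(A3), and each has exactly one variable. The numbers involved are rationals of length $O_k((N\log U)^{O(1)})$. In particular, minimal ordering is W[1]-hard in $v$.*

The proof is given in Appendix B. It follows that an exponent $o(v)$ in Theorem 2 would give an exponent $o(k)$ for $k$-SUM in the same model of computation.

Allowing a small relative error changes the picture.

**Theorem 4** *Assume (A1)–(A3). Let $\rho$ be the ratio of the largest control value to the smallest, and let $0<\varepsilon\le1$. An ordering of cost at most $1+\varepsilon$ times the minimum can be found in time*

$$O_v\big(n\log n+(1+\varepsilon^{-1}\log\rho)^{4v}\log n\big).$$

*For fixed $v$ and $\varepsilon$, and $\rho=n^{O(1)}$, this is $O(n\log n)$.*

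**Proof:** Put $\eta=\varepsilon/(4v)$ and fix a chain. Each $A\in B_i$ has two control values as a binder and two as a test. Sort each of these four coordinates and divide it greedily into intervals of ratio at most $1+\eta$. This partitions $B_i$ into $O_v((1+\varepsilon^{-1}\log\rho)^4)$ classes. Keep one representative of each class. Over all chains, evaluate every vector of representatives by Lemma 2, and return the sweep output of the best one.

In a minimal ordering, interchange each binder with its representative. The result is feasible for a vector of representatives. At most $2v$ positions change, and at each of them both control values grow by a factor of at most $1+\eta$. Each term of the cost contains at most one value from each position. So the cost, not counting the dummy, grows by a factor of at most $(1+\eta)^{2v}\le1+\varepsilon$. □

## 6. Discussion

We close with the limitations of the results and their relation to neighbouring problems.

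### 6.1 Practical Issues

We have not implemented the algorithms. The bound of Theorem 2 is asymptotically better than that of Theorem 1 only for $v\ge49$, and its hidden factor is large. Its purpose is to lower the coefficient of $v$. For rule bodies with few shared variables, Theorem 1 is the relevant result. It needs only sorting, prefix tables and binary search.

As with the DAC algorithm, minimality refers to the supplied control values. Exact averages over correlated data may violate (A2), and separately learned estimates may violate (A3). Unlike the DAC algorithm, our algorithms also need (A1) for correctness.

### 6.2 Relationship to Other Works

The DAC algorithm keeps several candidate orderings of a subset because the best one depends on its surroundings. Our wrappers play a similar role. The difference is that a wrapper sees the unknown part of the ordering through only two numbers, which makes Lemma 6 possible.

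Recent work on exact join ordering includes an algorithm below $3^n$ (Stoian, 2026) and a polynomial algorithm for double stars that also uses rank ordering (Taneja & Marcus, 2026). These algorithms minimize the total size of intermediate results over join trees. They do not address the choice of binders studied here.

### 6.3 Conclusions

Under (A1)–(A3), a minimal ordering can be found without enumerating all binder vectors, and the coefficient of $v$ in the exponent drops from $1$ to $6/7$. We do not claim that $6/7$ is optimal. A better split than that of Lemma 5 would improve it directly. Extending the method to subgoals that leave some variables unbound remains open.

## Appendix A. Proof of Lemma 6

We run Algorithm 1 on the contracted instance, treating the control values $(c,s)$ of $Z$ as unknowns. In this appendix, frames and segments refer to that instance.

**Cells and cuts.** Only comparisons involving the piece that contains $Z$ depend on $(c,s)$. Let $G$ be the frame of this piece. It is compared with a threshold $r_G$ determined by $G$. Its number of solutions is $\nu_Gs$, where $\nu_G>0$ is also determined by $G$. Given the earlier outcomes, its cost is an affine function of $(c,s)$ with a positive coefficient of $c$. The comparison therefore tests the sign of a nonconstant affine function. Step $n+1$ needs no comparisons.

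Start with the open positive quadrant as the only *cell*. If the zero line of a comparison meets the current cell, split the cell into two open convex cells and continue in both. The intersection of the line with the cell is a *cut*, labelled $G$. If the line misses the cell, the outcome is constant there.

Each final cell yields one wrapper, which is cheapest throughout that cell by Lemma 1. By continuity, it is cheapest on the closure as well. These closures cover the quadrant. The number of final cells is one more than the number of cuts, so it suffices to count cuts.

There are $\Lambda=O_v(n)$ labels. We show that each is carried by $O(\Lambda)$ cuts.

Let $\Phi_G(c,s)$ be the least cost of a feasible ordering of $\mathrm{Seg}(G)$. It is continuous and strictly increasing in $c$. By Lemma 1, it equals the cost of the piece of $G$ on the closure of any cell in which that piece has been formed. Hence every cut labelled $G$ lies on

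$$\Gamma_G=\{(c,s):\ r_G\Phi_G(c,s)=\nu_Gs-1\}.$$

If $r_G=0$, this is the line $s=1/\nu_G$. Otherwise it has at most one point for each $s$. A frame is compared at most once in a run, so cuts with the same label lie in disjoint cells and are disjoint.

**Labels with $r_G=0$.** The cuts are disjoint open intervals on one line, so they have distinct lower ends. Each lower end lies on the axis $c=0$ or on a curve $\Gamma_H$ with $r_H\ne0$. Each of these meets the line at most once. There are thus at most $\Lambda+1$ cuts.

**Labels with $r_G\ne0$.** The cuts project to disjoint open intervals of the $s$-axis. We count their left ends $s_0$. At most one of these is $0$. For any other, the corresponding endpoint of the cut lies on the boundary of its cell. It is therefore on the axis $c=0$, or on the line of an earlier cut of the same run, labelled $H$. If $r_H=0$, then $s_0=1/\nu_H$, which gives one value for each $H$.

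Suppose that $r_H\ne0$. Let $\Psi(y,s)$ be the least cost of a feasible ordering of $\mathrm{Seg}(G)$ in which $\mathrm{Seg}(H)$ is treated as one contiguous unit with control values $(y,\nu_Hs)$. This function depends only on $G$ and $H$. It is a minimum of finitely many affine functions, and we regard it as defined on all of $\mathbb R^2$. It is concave, and strictly increasing in $y$.

In the cell under consideration, the pieces of $G$ and $H$ are both cheapest, and the former contains the latter contiguously. Thus, on the closure of the cell,

$$\Phi_G(c,s)=\Psi(\Phi_H(c,s),s).\tag{5}$$

Define the concave function

$$h(s)=\Psi\Big(\frac{\nu_Hs-1}{r_H},\,s\Big)-\frac{\nu_Gs-1}{r_G}.$$

The endpoint lies on both $\Gamma_G$ and $\Gamma_H$, so $h(s_0)=0$ by (5). A point $(c,s)$ of the cut itself lies on $\Gamma_G$, but strictly on one side of the earlier line. There $\Phi_H(c,s)\ne(\nu_Hs-1)/r_H$, so (5) and strict monotonicity give $h(s)\ne0$.

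Thus $s_0$ is a zero of $h$, and $h$ is nonzero immediately to its right. A concave function has at most two such zeros: if it has three zeros, it vanishes between the outer two. So each $H$ accounts for at most two values of $s_0$.

The axis $c=0$ is handled by the same argument, with $h(s)=\Phi_G(0,s)-(\nu_Gs-1)/r_G$. Altogether, at most $2\Lambda+3$ cuts are labelled $G$.

**Running time.** There are $O(\Lambda^2)=O_v(n^2)$ final cells, and each run makes $O_v(n)$ comparisons. Whether a line meets a convex polygon with $O_v(n)$ sides is decided by binary search in time $O_v(\log n)$. Each split, and each output wrapper, takes time $O_v(n)$. The total is $O_v(n^3\log n)$. □

## Appendix B. Proof of Theorem 3

We construct subgoals whose least cost, as a function of the binders, is a constant plus a small quadratic term that detects a solution.

In this appendix, $O(\epsilon^j)$ hides a factor $2^{O(k)}(NU)^{O(1)}$. We take $\epsilon=(2^kNU)^{-C}$ for a sufficiently large absolute constant $C$.

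**The subgoals.** Put $K=4k^2U^2$ and $\Delta=4k+kU+2$. For each $i$, create three groups, each with its own variable. Each group has one subgoal for every $a\in T_i$. A group has a number $o$, and its subgoals have numbers $\tau$ and $y$:

| Group | $o$ | $\tau$ | $y$ |
|---|---|---|---|
| $G_i^\gamma$ | $4i-3$ | $4i$ | $\epsilon Ka$ |
| $G_i^\alpha$ | $4i-2$ | $4k+(k-i)U+a$ | $\epsilon$ |
| $G_i^\beta$ | $4i-1$ | $\Delta-1$ | $\epsilon a$ |

Each subgoal also has a shift $p\in(0,1)$, chosen below. If its variable is free, it has $s=2(1+y)$ and *position* $o+p$. If its variable is bound, it has $s=1+y$ and position $\tau$. In both cases its cost is $(s-1)(\Delta-\text{position})$. Assumptions (A1)–(A3) hold.

Let $W_0(z)=2^{|\{G:\,o_G\le z\}|}$, and let $W(z)$ be $W_0(z)$ times the product of $1+y$ over all subgoals with $\tau\le z$. Both functions change only at integers, and $W=W_0+O(\epsilon)$.

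We shall prescribe numbers $\varphi_G(a)$, independent of $\epsilon$ and of absolute value at most $2^{O(k)}U^{O(1)}$. Given these, put

$$p=\frac{y\int_o^\tau W-\epsilon^2\varphi_G(a)}{(y+1/2)\,W(o)}.\tag{6}$$

Since $y\ge\epsilon$ and $\int_o^\tau W\ge1$, we have $p>0$. Also $p=O(\epsilon)$, so $p<1$.

**The cost for fixed binders.** Choose the first subgoal of every group. Since $cn=1/(\Delta-\text{position})$, sorting by $cn$ means sorting by position. This puts each binder before the rest of its group. By exchange, it is a cheapest ordering for these binders.

Let $S(z)$ be the product of the values $s$ at positions up to $z$. The contribution of a subgoal to the cost is the increase it causes in this product, multiplied by $\Delta-\text{position}$. Hence the total cost is $\int_0^\Delta(S-1)$.

Write $y_G,p_G,\tau_G,\varphi_G$ for the numbers of the binder of $G$. Then $S=W\prod_G(1+\delta_G)$, where

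$$\delta_G(z)=\begin{cases}-1/2,&o_G\le z<o_G+p_G,\\ y_G,&o_G+p_G\le z<\tau_G,\\0,&\text{otherwise.}\end{cases}$$

Equation 6 says that $\int W\delta_G=\epsilon^2\varphi_G$. Also, $\int W|\delta_G|=O(\epsilon)$.

Expand the product. If $o_G<o_H$, then $\delta_G$ takes only the values $y_G$ and $0$ on the support of $\delta_H$. So every term with at least three factors $\delta$ has integral $O(\epsilon^3)$. For two factors with $o_G<o_H$, there are three cases.

- If $\tau_G\le o_H$, then $\int W\delta_G\delta_H=0$.
- If $\tau_H\le\tau_G$, the integral is $y_G\epsilon^2\varphi_H=O(\epsilon^3)$.
- If $o_H<\tau_G<\tau_H$, the integral is
$$y_G\Big(\epsilon^2\varphi_H-y_H\int_{\tau_G}^{\tau_H}W\Big)=-y_Gy_H\int_{\tau_G}^{\tau_H}W_0+O(\epsilon^3).$$

Let $\alpha_i,\beta_i,\gamma_i\in T_i$ label the binders of the three groups with index $i$. Put $\omega=2^{3k}$, the value of $W_0$ on $[4k,\Delta]$, and $\lambda_i=\omega^{-1}\int_{4i}^{\Delta-1}W_0\ge1$. The third case occurs for exactly the following pairs. Their main terms are given in units of $\epsilon^2\omega$.

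| Pair | Main term |
|---|---|
| $G_i^\gamma,\ G_i^\alpha$ | $-K\gamma_i\alpha_i$, plus a function of $\gamma_i$ |
| $G_i^\gamma,\ G_i^\beta$ | $-K\lambda_i\gamma_i\beta_i$ |
| $G_j^\alpha,\ G_i^\beta$ with $j\le i$ | $\alpha_j\beta_i-(jU+1)\beta_i$ |

The products of two different labels in this table are exactly those of

$$J=\frac K2\sum_i\big((\alpha_i-\gamma_i)^2+\lambda_i(\beta_i-\gamma_i)^2\big)+\sum_{j\le i}\alpha_j\beta_i-\frac12\sum_i\alpha_i^2-T\sum_i\alpha_i+\frac{T^2}2.$$

All remaining terms depend on at most one label. We can therefore choose the $\varphi_G$, within the stated bound, so that the cost is

$$\int_0^\Delta(W-1)+\epsilon^2\omega J+O(\epsilon^3).$$

**The gap.** If $\alpha_i=\beta_i=\gamma_i$ for all $i$, then $J=\frac12(\sum_i\alpha_i-T)^2$. Otherwise,

$$J\ge K/2-kU^2/2-k^2U^2\ge1/2.$$

Thus $\min J=0$ if the $k$-SUM instance has a solution, and $\min J\ge1/2$ if it has none. By the choice of $\epsilon$, a solution exists exactly when the minimal cost is below $\int_0^\Delta(W-1)+\epsilon^2\omega/4$.

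After sorting the numbers $\tau$, all the integrals are obtained from prefix sums. The construction therefore takes $O_k(N\log N)$ operations. The values of $W$ and its integrals have a common denominator dividing $\epsilon^{-3kN}$, so all numbers have $O_k(N\log(NU))$ bits. □
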